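# EXTENSION OF NONEXPANSIVE MAPPINGS FROM CONVEX SETS IN REFLEXIVE SPACES WITH FINITE-DIMENSIONAL FACES

Claude

*Autonomous unpublished manuscript*

In [14, §3] Z. Opial pointed out that Browder's demiclosedness argument requires a mapping defined on the whole space. In Hilbert space a nonexpansive mapping of a closed convex set can first be extended, but no such theorem was at hand for the other spaces of his paper. Demiclosedness in uniformly convex spaces was soon obtained by different means [3]. This left the question of which spaces admit the extension theorem.

Let us say that a real Banach space $X$ has *property* (E) if every nonexpansive mapping $T:C\to X$ of a closed convex set $C\subset X$ extends to a nonexpansive mapping of $X$ into $X$. We determine the spaces with this property among the reflexive spaces *with finite-dimensional faces*, that is, those whose unit sphere contains no infinite-dimensional convex set. This class includes all finite-dimensional spaces and all strictly convex reflexive spaces. Within it, (E) holds exactly for

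$$\text{Hilbert spaces,}\qquad\text{spaces of dimension at most two,}\qquad \ell_\infty^n,\qquad \ell_1^3 .$$

In particular, a uniformly convex space of dimension at least three has (E) only if it is a Hilbert space.

For mappings of *arbitrary* subsets, S. O. Schönbeck [15], [16] showed that extension is always possible in a strictly convex space only if it is a Hilbert space. His obstructions are mappings of finite sets, and they do not settle the convex problem. Indeed, by a theorem of L. A. Karlovitz [10], every nonempty closed convex subset of a normed plane is a nonexpansive retract, so that every normed plane has (E). Convex domains were studied by D. G. de Figueiredo and Karlovitz [6], [7]. To my knowledge, the earlier characterizations of Hilbert space in this direction (see also R. E. Bruck [5]) restrict the range of the extension, and thereby ask for retractions. Property (E) makes no such restriction.

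The mapping on which the proof rests is constructed in §1. It is used in §2 to obtain projections of norm one onto planes through extreme points. In §3 these projections reduce the problem to a class of polytopes, and §4 contains the classification. The exceptional space $\ell_1^3$ and the limits of the result are the subject of §5.

**1.** All spaces are real. A *plane* is a two-dimensional linear subspace, and a subspace is *1-complemented* if it is the range of a linear projection of norm one. For $x\ne0$, let $J(x)$ be the set of all $f\in X^*$ with $\|f\|=1$ and $f(x)=\|x\|$. For $v\in X$ put

$$U_v=\{x:\ \|x-tv\|<\|x\|\text{ for some }t>0\}.$$

The relation $x\in U_v$ is open in the pair $(x,v)$. By the formula for the one-sided derivative of the norm, it holds if and only if $x\neq 0$ and $f(v)>0$ for every $f\in J(x)$.

**LEMMA 1.** *Let $X$ have* (E), *and let $D$ be a nonempty compact convex subset of $U_v$. There are $a,c>0$ such that, for every $y\in X$ and every sufficiently large $R$, some $w\in X$ satisfies*

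$$\|w-x\|\le\|y-x\|+\frac cR\quad(x\in D),\qquad \Big\|w-\frac{a\log R}{R}\,v\Big\|\le\|y\|.\tag{1}$$

PROOF. Let $Q$ be the closed convex cone generated by $D$. Its unit vectors form a compact subset of $U_v$. Hence there is $a>0$ such that $\|q-av\|\le1$ for every unit vector $q\in Q$. Define $T:Q\to X$ by

$$Tx=0\quad(\|x\|\le1),\qquad Tx=x-\frac{x}{\|x\|}-a(\log\|x\|)\,v\quad(\|x\|\ge1).$$

Let $x(t)$ run through a segment in $Q$, and put $r(t)=\|x(t)\|$. Almost everywhere on the set where $r>1$,

$$\frac{d}{dt}Tx=\Big(1-\frac1r\Big)x'+\frac{r'}{r}\Big(\frac xr-av\Big).$$

Since $|r'|\le\|x'\|$, this vector has norm at most $\|x'\|$. Thus $T$ is nonexpansive.

Let $\widetilde T$ be a nonexpansive extension, and put $w=R^{-1}(\widetilde T(Ry)+a(\log R)v)$. The second inequality in (1) follows from $T0=0$. The first follows because, for $x\in D$ and large $R$,

$$R^{-1}\big(T(Rx)+a(\log R)v\big)=x-R^{-1}\Big(\frac x{\|x\|}+a(\log\|x\|)v\Big).\qquad\square$$

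We say that $y$ is *pinned* by $D$ if $w=y$ is the only solution of the inequalities $\|w-x\|\le\|y-x\|$, $x\in D$. This is essentially the notion of minimal point of B. Beauzamy and B. Maurey [1]. It is preserved by translations and by multiplication by nonzero scalars.

**LEMMA 2.** *Let $X$, $D$ and $v$ be as in Lemma 1.*

(a) *If $f+\sum_{i=1}^k\lambda_ig_i=0$, where $f\in J(y)$, $g_i\in J(y-x_i)$, $x_i\in D$ and $\lambda_i\ge0$, then $f(v)\ge0$.*

(b) *If $X$ is reflexive and $y$ is pinned by $D$, then $y\in U_v$.*

PROOF. (a) By (1), $g_i(w-y)\le c/R$ and $f(w-y)\le af(v)R^{-1}\log R$. Therefore $0\le af(v)\log R+c\sum\lambda_i$, and we let $R\to\infty$.

(b) The continuous convex function

$$\Phi(w)=\max_{x\in D}\big(\|w-x\|-\|y-x\|\big)^+$$

vanishes only at $y$. For $\lambda>0$ let $y_\lambda$ minimize $\|\cdot\|+\lambda\Phi$. Then $\|y_\lambda\|\le\|y\|$ and $\Phi(y_\lambda)\le\|y\|/\lambda$. By weak lower semicontinuity, $y_\lambda$ tends weakly to $y$ and $\|y_\lambda\|\to\|y\|$ as $\lambda\to\infty$.

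The sum rule for subdifferentials gives $f_\lambda$ with $\|f_\lambda\|\le1$, $f_\lambda(y_\lambda)=\|y_\lambda\|$ and

$$\lambda\Phi(w)\ge\lambda\Phi(y_\lambda)-f_\lambda(w-y_\lambda)\qquad(w\in X).$$

Insert the point $w$ which Lemma 1 assigns to $y_\lambda$. Since $\Phi(w)\le\Phi(y_\lambda)+c/R$, we get $af_\lambda(v)\log R\ge-\lambda c$, so that $f_\lambda(v)\ge0$. Inserting $w=y$ gives $f_\lambda(y)\ge\|y_\lambda\|$. Hence $\|y+tv\|\ge\|y_\lambda\|$ for $t\ge0$, and in the limit

$$\|y+tv\|\ge\|y\|\qquad(t\ge0).\tag{2}$$

For a small fixed $\eta>0$ and all $v'$ near $v$, the set $D-\eta v'$ lies in $U_{v'}$ and pins $y-\eta v'$. Applied to these data, (2) gives $\|y-\eta v'\|\le\|y\|$. Thus $y-\eta v$ is an interior point of the ball of radius $\|y\|$, and $y\in U_v$. $\square$

**2.** We show first that a plane which is not 1-complemented pins a point outside itself, at least within a suitable subspace. Note that 1-complemented subspaces inherit (E).

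We shall use the following theorem of J. Lindenstrauss ([11]; see [2, Chapter 7]). If a linear operator from a closed subspace of a Banach space into a reflexive space has an extension to the whole space with Lipschitz constant $L$, then it has a linear extension of norm at most $L$.

**LEMMA 3.** *Let $X$ be a reflexive space with finite-dimensional faces and property* (E), *and let $H$ be a plane which is not 1-complemented. There are a 1-complemented subspace $W\supset H$ and a point $z\in W\setminus H$ which is pinned, in the space $W$, by a compact convex subset of $H$.*

PROOF. We choose $W$ by the device familiar from the construction of injective envelopes (cf. [8]). The linear contractions of $X$ which fix $H$ pointwise form a compact set in the weak operator topology. By Zorn's lemma, one of them, $S$, has a minimal seminorm $x\mapsto\|Sx\|$. Its mean ergodic projection $P$ satisfies $P=PS$, and so has the same seminorm. Put $W=PX$. Then $W\neq H$.

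*The identity is the only linear contraction of $W$ which fixes $H$ pointwise.* Indeed, let $\Pi$ be the mean ergodic projection of such a contraction. Minimality applied to $\Pi P$ shows that $\Pi$ is isometric, so that $\Pi=I$.

From now on we work in $W$. We claim that, for $z\notin H$ and $m\in W$,

$$\text{if } f(m)\le0\ \text{ for all }f\in J(z-x),\ x\in H,\ \text{ then } m=0.\tag{3}$$

Let $Y=H+\mathbb Rz$, and let $\nu\in Y^*$ vanish on $H$ and satisfy $\nu(z)=1$. Define $S_t:Y\to W$ by $S_ty=y+t\nu(y)m$. Under the hypothesis of (3), the functions $t^{-1}(\|S_ty\|-1)^+$ decrease to zero as $t\downarrow0$ on the compact set $\{y\in Y:\|y\|=1,\ \nu(y)\ge0\}$. By Dini's theorem, $\|S_t\|\le1+o(t)$.

By (E) and Lindenstrauss's theorem, we may extend $S_t$ to a linear operator on $W$ with the same norm. The operators $R_t=t((1+t)I-S_t)^{-1}$ then have norm at most $1+o(1)$, fix $H$ pointwise, and send $z-m$ to $z$. A weak operator cluster point as $t\downarrow 0$ must be the identity. Hence $m=0$, and (3) is proved.

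Let $D_M=\{x\in H:\|x\|\le M\}$. Fix $z_0\notin H$, and let $z_M$ minimize

$$w\longmapsto\max_{x\in D_M}\big(\|w-x\|-\|z_0-x\|\big).$$

The points $z_M$ are bounded. Every weak cluster point $z'$, as $M\to\infty$, satisfies $\|z'-x\|\le\|z_0-x\|$ for all $x\in H$, and so equals $z_0$ by (3). We may therefore fix $M_0$ such that $z=z_{M_0}\notin H$. By the choice of $z$, no point is strictly closer than $z$ to all points of $D_{M_0}$.

For $M\ge M_0$ consider the decreasing convex sets

$$Z_M=\{m:\ \|z+m-x\|\le\|z-x\|\text{ for all }x\in D_M\}.$$

Suppose that for each $x\in D_{M_0}$ some $m\in Z_{M_0}$ gave strict inequality. By compactness, an average of finitely many such $m$ would give strict inequality for all $x\in D_{M_0}$, which is impossible. Thus a translate of $Z_{M_0}$ lies on a sphere, and $Z_{M_0}$ is finite-dimensional.

If every $Z_M$ contained some $m_M\ne0$, a cluster point of the vectors $m_M/\|m_M\|$ would contradict (3). Hence some $D_M$ pins $z$. $\square$

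The next lemma concerns only convex surfaces in three dimensions.

**LEMMA 4.** *Let $Y$ be a three-dimensional normed space, $A\subset Y$ a nonempty compact set, and $\nu$ a linear functional which is strictly positive on $A$. Suppose that*

$$y+sA\subset U_v\quad\text{implies}\quad y\in U_v\qquad(y,v\in Y,\ s\ne0).\tag{4}$$

*Then $\nu$ vanishes at no extreme point of the unit ball.*

PROOF. Suppose that $\nu(u)=0$ for an extreme point $u$. By Straszewicz's theorem, $u$ is a limit of exposed points. After a small change of $u$ and $\nu$, we may assume that some $f_0\in J(u)$ takes the value 1 on the unit ball only at $u$. We may also assume that $\nu\ge2$ on $A$.

Introduce linear coordinates $\xi=(t,r)$ on $\ker f_0$ with $r=\nu(\xi)$, and use Euclidean notation in these coordinates. Near $u$ the unit sphere consists of the points

$$y(\xi)=\xi+(1-\varphi(\xi))u,$$

where $\varphi$ is convex, $\varphi(0)=0$, and $\varphi(\xi)>0$ for $\xi\ne0$. Up to positive factors, the elements of $J(y(\xi))$ are the functionals $\zeta+hu\mapsto p\cdot\zeta+h$ with $p\in\partial\varphi(\xi)$.

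*Step 1.* For $a\in A$ and small $\xi,s$, the radial projection of $y(\xi)+sa$ onto the sphere is $y(\xi')$, where

$$\xi'=\frac{\xi+s(a-f_0(a)u)}{\|y(\xi)+sa\|}=\xi+s(a-f_0(a)u)+O\big(|s|(|\xi|+|s|)\big).$$

Hence there are a rectangle $K=[-L,L]\times[1,L]$ and a square $\Sigma=[-\rho,\rho]^2$ such that $\xi'\in\xi+sK$ whenever $\xi\in \Sigma$ and $|s|\le\rho$. We take $\rho$ so small that $\varphi$ is Lipschitzian near $\Sigma$. We claim:

> (∗) For $\xi\in \Sigma$, $p\in\partial\varphi(\xi)$, $0<|s|\le\rho$ and $b\in\mathbb R^2$, there are $\xi'\in\xi+sK$ and $p'\in\partial\varphi(\xi')$ with $b\cdot(p'-p)\le0$.

Otherwise $y(\xi)+sA\subset U_v$ for $v=b-(b\cdot p)u$, and (4) gives $y(\xi)\in U_v$. But the support functional corresponding to $p$ vanishes at $v$, a contradiction.

*Step 2.* Put $\delta=\rho/(1+2L)$. Let $\xi_0\in[-\delta,\delta]^2$ be a point of differentiability of $\varphi$, with gradient $p_0$. We show that the tangent affine function at $\xi_0$ agrees with $\varphi$ at a point of each of the two sets $\xi_0\pm2\delta K$.

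Fix a sign and an integer $N$, and put $s=\pm2\delta/N$ and $\varepsilon=N^{-1/2}$. For $0\le j<N$, obtain $(\xi_{j+1},p_{j+1})$ from $(\xi_j,p_j)$ by (∗), using

$$b_j=\xi_j-\xi_0-2\varepsilon(p_j-p_0).$$

All the points $\xi_j$ lie in $\Sigma$, and $\xi_N\in\xi_0\pm2\delta K$. Consider the numbers

$$\chi_j=\varphi(\xi_0)-\varphi(\xi_j)-p_j\cdot(\xi_0-\xi_j)\ge0,\qquad \Psi_j=\chi_j-\varepsilon|p_j-p_0|^2 .$$

Write $\Delta p=p_{j+1}-p_j$ and $\Delta\xi=\xi_{j+1}-\xi_j$. The subgradient inequality at $\xi_j$ gives $\chi_{j+1}-\chi_j\le\Delta p\cdot(\xi_{j+1}-\xi_0)$. Therefore

$$\Psi_{j+1}-\Psi_j\le b_j\cdot\Delta p+\Delta p\cdot\Delta\xi-\varepsilon|\Delta p|^2\le\frac{|\Delta\xi|^2}{4\varepsilon}.$$

Since $\Psi_0=0$, $|\Delta\xi|=O(1/N)$ and the $p_j$ are bounded, it follows that $\chi_N=O(N^{-1/2})$.

Passing to a subsequence as $N\to\infty$, we obtain an affine function which supports $\varphi$ both at a point of $\xi_0\pm2\delta K$ and at $\xi_0$. By differentiability it is the tangent function at $\xi_0$.

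*Step 3.* For $|r|\le\delta$ put

$$\beta_\tau(r)=\min_{|t|\le\rho}\big(\varphi(t,r)-\tau t\big),$$

and let $\Theta$ be the closed set of those $\tau$ for which $\beta_\tau$ is affine. The set where $\varphi$ agrees with a supporting affine function is convex. For the tangent function of Step 2, this set therefore meets each line $r=\text{const}$, $|r|\le\delta$, within $\Sigma$. Thus $\partial\varphi/\partial t\in\Theta$ almost everywhere in $[-\delta,\delta]^2$. On the other hand,

$$\beta_0(0)=0<\beta_0(r)\qquad(r\ne0),\tag{5}$$

so that $0\notin\Theta$.

For small $r$ we have $\varphi(\pm\delta,r)>\varphi(0,r)$. Hence $\varphi(\cdot,r)$ attains its minimum at some $t(r)\in(-\delta,\delta)$, and $\Theta$ contains numbers of both signs. Let $(\tau_1,\tau_2)$ be the component of $\mathbb R\setminus\Theta$ which contains 0.

By Fubini's theorem, for almost every small $r$ the derivative of $\varphi(\cdot,r)$ is at most $\tau_1$ to the left of $t(r)$ and at least $\tau_2$ to the right. For such $r$,

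$$\beta_\tau(r)=\varphi(t(r),r)-\tau t(r)\qquad(\tau_1\le\tau\le\tau_2).$$

By continuity, $\beta_0=(\tau_2\beta_{\tau_1}-\tau_1\beta_{\tau_2})/(\tau_2-\tau_1)$ near $r=0$. The right side is affine, which contradicts (5). $\square$

**THEOREM 1.** *Let $X$ be a reflexive space with finite-dimensional faces and property* (E). *Then every plane containing an extreme point of the unit ball is 1-complemented.*

PROOF. Let $H$ be a plane which is not 1-complemented. Take $W$, $z$ and a compact convex set $D\subset H$ pinning $z$, as in Lemma 3. Put $Y=H+\mathbb Rz$ and $A=z-D$.

For $s\ne0$, every $y\in Y$ is pinned in $W$ by $y+sA$. Lemma 2(b), applied in $W$, gives (4). The functional on $Y$ which vanishes on $H$ and equals 1 at $z$ is positive on $A$. By Lemma 4, $H$ contains no extreme point of the unit ball of $Y$, and hence none of the unit ball of $X$. $\square$

**3.** We now draw the geometric consequences of Theorem 1. For a fixed unit vector $e$, write $d(y)=\operatorname{dist}(y,\mathbb Re)$.

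**LEMMA 5.** *Suppose that $\dim X\ge3$ and that every plane through the unit vector $e$ is 1-complemented. There is an even convex function $g$ such that, for every $y$ with $d(y)=1$ and a suitable number $m(y)$,*

$$\|y+te\|=g(t+m(y))\qquad(t\in\mathbb R).$$

*Consequently all planes through $e$ are isometric, and each has an isometric reflection with axis $\mathbb Re$.*

PROOF. Any two points with $d=1$ can be joined by a Lipschitzian path $y(\theta)$ which lies in a finite-dimensional subspace and on which $d=1$. Put $g_\theta(t)=\|y(\theta)+te\|$. This convex function has minimum 1. For $r>1$ the equation $g_\theta(t)=r$ has two roots $t_r^-(\theta)<t_r^+(\theta)$. For fixed $r$, the slopes of $g_\theta$ at these roots stay away from zero, so the roots are Lipschitzian in $\theta$.

Suppose that $y'(\theta)$ exists, and let $P$ be a projection of norm one onto the span of $e$ and $y(\theta)$. Write $Py'(\theta)=\lambda y(\theta)+\mu e$. Since $d(Py(\theta+h))\le1$ for both signs of $h$, we have $\lambda=0$. Applying $P$ now gives, uniformly in $t$,

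$$g_{\theta+h}(t)\ge g_\theta(t+h\mu)-o(|h|).$$

It follows that

$$t_r^+(\theta+h)\le t_r^+(\theta)-h\mu+o(|h|),\qquad t_r^-(\theta+h)\ge t_r^-(\theta)-h\mu-o(|h|).$$

Thus every root which is differentiable at $\theta$ has derivative $-\mu$, whatever the value of $r$. The difference of any two roots is therefore constant, and the functions $g_\theta$ are translates of one another.

Finally, joining $y$ to $-y$ shows that $\|y-te\|$ is a translate of $\|y+te\|$. Hence a suitable translate of the latter is even. $\square$

**LEMMA 6.** *Let $X$ satisfy the hypotheses of Theorem 1. Suppose that $\dim X\ge3$ and that $X$ is not a Hilbert space. Then $X$ is finite-dimensional, its unit ball is a polytope, and $f(e)=\pm1$ for every vertex $e$ of this ball and every vertex $f$ of the dual ball.*

PROOF. Every separable subspace of a reflexive space lies in a separable 1-complemented subspace [12]. An infinite-dimensional $X$ would thus contain a separable infinite-dimensional space satisfying the same hypotheses. We may therefore assume that $X$ is separable.

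Any two extreme points lie in a common plane. By Theorem 1 and Lemma 5, all planes through extreme points are isometric to one normed plane $V$.

Suppose that $V$ is Euclidean. On the span of finitely many linearly independent extreme points, $\|\cdot\|^2$ is then a polynomial of degree at most two in each coordinate separately. It is therefore a polynomial and, by homogeneity, a quadratic form. The extreme points span a dense subspace, so $X$ would be a Hilbert space.

Thus $V$ is not Euclidean, and its group of linear isometries is finite. Two independent extreme points lie on axes of reflections of the plane which they span. Hence the distances between distinct extreme points are bounded below, and there are at most countably many extreme points. By a theorem of Lindenstrauss and R. R. Phelps [13], the unit ball of an infinite-dimensional reflexive space has uncountably many. So $X$ is finite-dimensional, its ball is a polytope, and the ball of $V$ is a polygon, say with $2k$ vertices.

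*If $e,e'$ are independent vertices of the ball, then every vertex $y$ of its section by $\operatorname{span}(e,e')$ is a vertex of the ball.* To see this, use the notation of Lemma 5 for $e$. Extend $m$ by positive homogeneity, with $m(te)=t$. The function $g$ is piecewise linear, say with pieces $\sigma_jt+\gamma_j$, where $|\sigma_j|\le1$. Therefore

$$\|w\|=\max_jL_j(w),\qquad L_j=\sigma_jm+\gamma_jd .$$

For some $c\ge0$ we have $g(t)\ge|t|+c$, with equality for large $|t|$. In particular $\gamma_j\ge c$. The two functions

$$\pm m(w)+c\,d(w)=\lim_{t\to\infty}\big(\|w\pm te\|-t\big)$$

are convex. Each $L_j$ is a nonnegative combination of one of them and $d$, and so is convex.

Let $y\ne\pm e$ be a vertex of the section. Then $L_i(y)=L_j(y)=1$ for two linearly independent pairs $(\sigma_i,\gamma_i)$ and $(\sigma_j,\gamma_j)$. If $\|y\pm w\|\le1$, convexity gives $L_i(y\pm w)=L_j(y\pm w)=1$. Hence $m$ and $d$ take the same values at $y\pm w$ as at $y$, and

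$$\|y+te\pm w\|=\|y+te\|\qquad(t\in\mathbb R).$$

For a suitable $t$, the vector $y+te$ is a nonzero multiple of $e'$. Since $e'$ is extreme, $w=0$. This proves the assertion.

The lines through the vertices thus form a finite noncollinear subset of a real projective space, and every projective line containing two of its points contains exactly $k$ of them. By the Sylvester–Gallai theorem, some line contains exactly two. Hence $k=2$.

Every plane section through a vertex $e$ is therefore a parallelogram with vertex $e$. In particular, a point $y$ in the relative interior of the facet $\{f=1\}$ is joined to $e$ or to $-e$ by a segment on the sphere. Since $J(y)=\{f\}$, we obtain $f(e)=\pm1$. $\square$

**4.** We can now prove the main result, apart from the verification for $\ell_1^3$, which is given in §5.

**THEOREM 2.** *Let $X$ be a real reflexive Banach space with finite-dimensional faces. Then $X$ has property* (E) *if and only if it is a Hilbert space, or has dimension at most two, or is isometric to $\ell_\infty^n$ for some $n$ or to $\ell_1^3$.*

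PROOF. In a Hilbert space, or in dimension at most two [10], compose $T$ with a nonexpansive retraction onto its domain. In $\ell_\infty^n$, extend each coordinate of $T$ separately by McShane's formula. For $\ell_1^3$ see Theorem 3.

Conversely, let $X$ have (E), have dimension $n\ge3$, and not be a Hilbert space. Lemma 6 applies. Let $\mathcal F$ be the set of vertices of the dual ball. Fix $f\in\mathcal F$, let $F$ be the corresponding facet of the unit ball, and let $u$ be a vertex of $F$. Denote by $G$ the set of those $g\in\mathcal F$ which equal 1 at some vertex of $F$ other than $u$. We claim that

$$-f\text{ is not a nonnegative linear combination of elements of }G.\tag{6}$$

Let $K$ be the convex hull of the vertices of $F$ other than $u$, and put $D=u-\frac12K$. Consider $x=u-\frac12q\in D$. We have $f(x)=\frac12$, and $g(x)\le-\frac12$ whenever $g\in\mathcal F$ and $g(u)=-1$. Since $q\ne u$, some $g\in\mathcal F$ satisfies $g(u)=1>g(q)$, and then $g(x)>\frac12$. Thus the vertices of $J(x)$ are vertices of $J(u)$ different from $f$.

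The polytope $J(u)$ lies in a hyperplane which misses the origin. We can therefore choose $v\in X$ such that $f(v)<0$, while $g(v)>0$ for all its other vertices $g$. Then $D\subset U_v$. Each element of $G$ belongs to $J(u-x)$ for some $x\in D$. Lemma 2(a), with $y=u$, now proves (6).

An element of $\mathcal F\setminus G$ equals $-1$ at all vertices of $F$ other than $u$. Since $F$ spans $X$, such an element is either $-f$ or a functional $g_u$ with $g_u(u)=1$. There are two cases.

Suppose first that every facet $F$ has a vertex $u$ for which no $g_u$ exists. Then $G=\mathcal F\setminus\{-f\}$, and (6) shows that $f$ is not in the span of $\mathcal F\setminus\{f,-f\}$. As this holds for every $f$, the set $\mathcal F$ consists of a basis and its negative. Hence $X=\ell_\infty^n$.

Otherwise there is a facet $F$ for which every $g_u$ exists. The functionals $\frac12(f+g_u)$ are biorthogonal to the vertices of $F$, so these vertices are linearly independent. By Lemma 6 the unit ball is the convex hull of $F\cup(-F)$. Hence $X=\ell_1^n$. Now take $f=(1,\dots,1)$ and $u=(1,0,\dots,0)$. The set $G$ consists of the sign vectors with an entry $+1$ in some place other than the first. If $n\ge4$, the identity

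$$-f=(-1,\dots,-1,-1,1)+(-1,\dots,-1,1,-1)+(1,\dots,1,-1,-1)$$

contradicts (6). Therefore $n=3$. $\square$

When (E) fails in a reflexive space, it already fails for a mapping of a polytope. Indeed, if the restrictions of $T$ to the convex hulls of finite subsets of $C$ all extend, a pointwise weak cluster point of these extensions extends $T$. In particular we obtain:

**COROLLARY.** *Let $X$ be a real strictly convex reflexive space of dimension at least three which is not a Hilbert space. Then some nonexpansive mapping of a convex polytope in $X$ into $X$ has no nonexpansive extension to $X$.*

**5.** It remains to show that the exception left by the proof really occurs.

**THEOREM 3.** *The space $\ell_1^3$ has property* (E).

PROOF. We use the classical fact (cf. [9]) that three pairwise intersecting balls in $\ell_1^3$ have a common point. Indeed, the coordinatewise median of the centers lies in at least two of the balls. If it misses the third, move it toward the third center until it reaches that ball; it is then still in the other two.

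By the Arzelà–Ascoli theorem, it suffices to extend a nonexpansive mapping $T$ of a nonempty compact convex set $C$. Let $\widehat C$ be the set of points $x$ such that each of the three lines $x+\mathbb Re_i$ meets $C$. It is compact and convex, being the intersection of the three cylinders over the coordinate projections of $C$.

*Step 1: $\widehat C$ is a nonexpansive retract.* For $1<p<\infty$, Karlovitz's theorem gives a nonexpansive retraction of $\ell_p^3$ onto each cylinder. Following Bruck [4], let $A$ be the average of these three retractions. By strict convexity its fixed point set is $\widehat C$. The iterates of $\frac12(I+A)$ converge pointwise [14, Theorem 3] to a nonexpansive retraction of $\ell_p^3$ onto $\widehat C$. A limit of these retractions as $p\downarrow1$ is nonexpansive in $\ell_1^3$. It is therefore enough to extend $T$ to $\widehat C$.

*Step 2: reduction to one octant.* Let $x\in\widehat C\setminus C$. On each line $x+\mathbb Re_i$, the set $C$ lies on one side of $x$. Denote this side by $\sigma_i(x)\in\{1,-1\}$. If $\ell$ is a linear functional with $\ell(x)<\min_C\ell$, then $\ell(e_i)$ is nonzero and has the sign $\sigma_i(x)$. Hence $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ is locally constant on $\widehat C\setminus C$, and a segment joining points with different values of $\sigma$ meets $C$.

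Consequently we may extend $T$ separately for each value of $\sigma$. By symmetry it suffices to extend it to $C\cup\Omega$, where $\Omega=\{\sigma=(1,1,1)\}$. The functional $\ell$ also shows that

$$\text{no }c\in C\text{ and }x\in\Omega\text{ satisfy }c\le x\text{ coordinatewise.}\tag{7}$$

*Step 3: extension to a grid.* Let $\Gamma$ be a finite product grid of mesh at most $\delta$, spanning a box which contains $\widehat C$ in its interior. For $x\in\Gamma\cap\Omega$, let $x^i$ be the first point of $\Gamma\cup C$ after $x$ on the ray $x+\mathbb R_+e_i$. The segment $[x,x^i)$ lies in $\Omega$, and $x^i\in(\Gamma\cap\Omega)\cup C$.

Put $S=T$ on $C$. We define $S$ on $\Gamma\cap\Omega$, in order of decreasing coordinate sum, so that

$$\|Sx-Sx^i\|\le\|x-x^i\|\qquad(i=1,2,3).\tag{8}$$

For $i\ne j$ we have $\|x^i-x^j\|=\|x-x^i\|+\|x-x^j\|$. By the three-ball property, $Sx$ can therefore be chosen provided that $\|Sx^i-Sx^j\|\le\|x^i-x^j\|$. We check this for $i=1$, $j=2$.

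Put $a=x^1$ if $x^1\in C$, and $a=(x^1)^2$ otherwise. Similarly, put $b=x^2$ if $x^2\in C$, and $b=(x^2)^1$ otherwise. These points lie in the grid rectangle with lowest corner $x$ and sides parallel to $e_1,e_2$.

If one of $a,b$ is not in $C$, it is the highest corner of this rectangle and lies in $\Omega$. By (7) the rectangle then misses $C$, and $a=b$.

If both are in $C$, then $a_1\ge b_1$. This is clear unless $a=x^1$ and $b=(x^2)^1$. In that case $a_1<b_1$ would give a point of $[x^2,b)$ lying above $a$, contrary to (7). In the same way $a_2\le b_2$.

In either case the path $x^1,a,b,x^2$ is monotone in each coordinate, so its length is $\|x^1-x^2\|$. None of its three links is lengthened by $S$. This proves the required inequality.

*Step 4: passage to the limit.* We claim that

$$\|Sx-Sy\|\le\|x-y\|+6\delta\qquad\big(x,y\in(\Gamma\cap\Omega)\cup C\big).\tag{9}$$

If $x\in\Omega$ and $y_i\ge(x^i)_i$ for some $i$, then $\|x-y\|=\|x-x^i\|+\|x^i-y\|$. By (8) it suffices to prove (9) for the pair $x^i,y$. The same reduction applies with $x$ and $y$ interchanged, and one of the two is possible whenever $x,y$ are distinct points of $\Gamma\cap\Omega$.

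After finitely many reductions we reach either a trivial case ($x=y$, or $x,y\in C$), or a pair $x\in\Omega$, $y\in C$ with $y_i<(x^i)_i$ for all $i$. In the latter case, (7) shows that the highest corner of the grid cell with lowest corner $x$ is not in $\Omega$. Starting from $x$ and taking successive steps in the directions $e_1,e_2,e_3$, we therefore reach some $c\in C$ in at most three steps. Both $\|x-c\|$ and $\|Sx-Sc\|$ are at most $3\delta$, and (9) follows.

Finally, take increasing grids whose meshes tend to zero and whose union contains a dense subset of $\Omega$. By (9) and a diagonal argument, $T$ extends nonexpansively to the union of $C$ and this subset. By continuity it extends to $C\cup\Omega$. $\square$

Some restriction on $X$ is necessary in Theorem 2, since $\ell_\infty$ has (E) by coordinatewise extension. The hypothesis on the faces was used only in Lemma 3, to make $Z_{M_0}$ finite-dimensional. I do not know whether it can be omitted, and the classification of nonreflexive spaces with property (E) is not settled here.

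## REFERENCES

1. B. Beauzamy and B. Maurey, *Points minimaux et ensembles optimaux dans les espaces de Banach*, J. Functional Analysis **24** (1977), 107–139.
2. Y. Benyamini and J. Lindenstrauss, *Geometric nonlinear functional analysis*, Vol. 1, Amer. Math. Soc., Providence, R.I., 2000.
3. F. E. Browder, *Semicontractive and semiaccretive nonlinear mappings in Banach spaces*, Bull. Amer. Math. Soc. **74** (1968), 660–665.
4. R. E. Bruck, *Properties of fixed-point sets of nonexpansive mappings in Banach spaces*, Trans. Amer. Math. Soc. **179** (1973), 251–262.
5. ———, *A characterization of Hilbert space*, Proc. Amer. Math. Soc. **43** (1974), 173–175.
6. D. G. de Figueiredo and L. A. Karlovitz, *On the extension of contractions on normed spaces*, Proc. Sympos. Pure Math., Vol. 18, Part 1, Amer. Math. Soc., Providence, R.I., 1970, pp. 95–104.
7. ———, *The extension of contractions and the intersection of balls in Banach spaces*, J. Functional Analysis **11** (1972), 168–178.
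8. M. Hamana, *Injective envelopes of operator systems*, Publ. Res. Inst. Math. Sci. **15** (1979), 773–785.
9. O. Hanner, *Intersections of translates of convex bodies*, Math. Scand. **4** (1956), 65–87.
10. L. A. Karlovitz, *The construction and application of contractive retractions in 2-dimensional normed linear spaces*, Indiana Univ. Math. J. **22** (1972), 473–481.
11. J. Lindenstrauss, *On nonlinear projections in Banach spaces*, Michigan Math. J. **11** (1964), 263–287.
12. ———, *On nonseparable reflexive Banach spaces*, Bull. Amer. Math. Soc. **72** (1966), 967–970.
13. J. Lindenstrauss and R. R. Phelps, *Extreme point properties of convex bodies in reflexive Banach spaces*, Israel J. Math. **6** (1968), 39–48.
14. Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc. **73** (1967), 591–597.
15. S. O. Schönbeck, *Extension of nonlinear contractions*, Bull. Amer. Math. Soc. **72** (1966), 99–101.
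16. ———, *On the extension of Lipschitz maps*, Ark. Mat. **7** (1967), 201–209.
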